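# Switched for good: permanent effort rankings in dynamic signalling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic signalling game of Heinsalu (2017), a high-cost sender may temporarily exert more effort than a low-cost one. This paper asks when the usual order need never be restored. There are $n$ types, ordered by marginal cost. Effort lowers the rate of a public Poisson signal, but not to zero, and the sender benefits from the market's expectation of his quality. A ranking of the types is *permanent* if efforts weakly follow it after every history and no two types use the same strategy.

A ranking is permanent in some pure-strategy equilibrium, for some parameter values, if and only if, for some $k<n$, the $k$ lowest-cost types occupy its first $k$ places. For Markov equilibria, the condition is that the highest-cost type comes last. With two types, a switch therefore cannot be permanent. With $n$ types, up to $(n-1)(n-2)/2$ pairs can be permanently switched, and no more.

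## 1. Introduction

A politician can take care to avoid scandals, and care is cheaper for a more honest politician. Voters see the scandals but not the care. Heinsalu (2017) shows that the corrupt type may nevertheless be the more careful one early in his career. A scandal at that stage triggers scrutiny, which the honest type can afford to pass and the corrupt type cannot. Efforts are thus switched at first, but under scrutiny they return to the order predicted by Spence (1973).

This paper determines how much of that return is necessary. With two types, it cannot be avoided, even by strategies that depend on the whole history. With three types, there is a Markov equilibrium in which the most honest politician never takes more care than the moderately honest one, and initially takes strictly less. The types differ in no observable way, and their costs satisfy single crossing.

The equilibrium is summarised in Table 1. An early scandal triggers a period of scrutiny, which the two better types can pass by working hard. Its length is set so that, in expected discounted terms, it takes back exactly the effort saved by risking the scandal. Both types are then indifferent about early effort, although their costs differ, so either can be the one who works harder. The corrupt type never works. His presence makes scandals damaging, which enforces the scrutiny.

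| Regime | Ends after | Honest | Moderate | Corrupt |
|---|---|---|---|---|
| Early career | a scandal (then scrutiny) or a deadline (then pooling) | $\approx0.63$ | $\approx0.96$ | $0$ |
| Scrutiny | a scandal or a deadline (then pooling) | $1$ | $1$ | $0$ |
| Pooling | never | $0$ | $0$ | $0$ |

*Table 1: Efforts in the example of Section 3.2.*

The main result characterises the permanent rankings for any number of types. One division of the types into a better and a worse group must be respected. Within each group, any order is possible for suitable parameters. In a Markov equilibrium the highest-cost type must come last, and the others can be in any order.

The restrictions hold for all convex costs that satisfy strong single crossing, provided the signal rate is bounded away from zero. The constructions work for every prior. They use suitable linear costs and a small minimal signal rate. The non-Markov construction also uses a patient, risk-neutral sender.

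### 1.1. Literature

The closest work is Heinsalu (2017), from which the model and the early career and scrutiny regimes are taken. That paper has two types and considers Markov strategies in its noisy model. It observes that a switch requires the types' values to differ after a signal, and rules out a switched interval of beliefs with only pooling above it. Prop. 3 below extends this observation to all pure-strategy equilibria and any number of types. Its discussion of additional types anticipates results like those for two. Permanent switching turns out to be possible only with three or more.

In the countersignalling model of Feltovich, Harbaugh and To (2002), the middle type signals most, because the receiver has exogenous information about the type. Chen, Ishida and Suen (2022) obtain non-monotone signalling from double-crossing preferences. Liu and Pei (2020) show that it can arise when the sender's return from the receiver's action depends on his type. None of these features is present here.

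Dynamic signalling is studied with observed actions by Kaya (2009) and Starkov (2022), and with noise by Heinsalu (2018) and Dilmé (2019). Non-monotone choices also occur in dynamic screening (Laffont and Tirole, 1988). Mäkimattila and Shirakawa (2026) give an example in repeated delegation, noting that single crossing orders only discounted average actions. The equilibria below use the same freedom. I know of no earlier characterisation of the rankings that can hold after every history.

The description of incentives by a martingale representation is standard (Sannikov, 2008; Biais et al., 2010). The idea that incentives fade where beliefs can no longer move is familiar from Cripps, Mailath and Samuelson (2004).

## 2. Setup

A sender privately knows his type $\theta\in\{1,\dots,n\}$, where $n\ge2$. The market has a full-support prior $\mu_0$. Type $\theta$ has quality $q_\theta$, with $q_1>\dots>q_n$. At belief $\mu$ the sender receives flow benefit $\beta(m(\mu))$, where $m(\mu)=\sum_\theta\mu_\theta q_\theta$ and $\beta$ is continuous and strictly increasing.

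Time is continuous. Effort $e\in[0,1]$ has flow cost $c_\theta(e)$. Each $c_\theta$ is continuously differentiable, strictly increasing and convex, with $c_\theta(0)=0$. *Strong single crossing* holds: $c_\theta'(1)<c_{\theta+1}'(0)$ for all $\theta<n$. Costs are *linear* if $c_\theta(e)=\gamma_\theta e$, with $0<\gamma_1<\dots<\gamma_n$.

The market observes only a counting process $N_t$ of signals, which arrive at rate
$$\rho(e)=\lambda(1-e)+d,\qquad \lambda>0,\quad d>0.$$
For $n=2$, this is the model of Heinsalu (2017) with a positive minimal rate.

A strategy $e_\theta$ is a $[0,1]$-valued process, predictable with respect to the signal history $(\mathcal F_t)$. If signals occur at times $\tau_i$, Bayes' rule gives
$$\mu_{\theta,t}\ \propto\ \mu_{\theta,0}\exp\Big(-\int_0^t\rho(e_{\theta,s})\,ds\Big)\prod_{\tau_i\le t}\rho(e_{\theta,\tau_i}).\tag{1}$$
Write $m_t=m(\mu_t)$. With discount rate $r>0$, the value of type $\theta$ is the right-continuous process
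$$V_{\theta,t}=\mathbb E^{e_\theta}\Big[\int_t^\infty r\exp(-r(s-t))\,[\beta(m_s)-c_\theta(e_{\theta,s})]\,ds\ \Big|\ \mathcal F_t\Big].$$

**Definition 1.** An *equilibrium* is a strategy profile in which each type maximises his initial value, taking the belief process (1) as given. It is *Markov* if efforts are measurable functions of $\mu_{t-}$ and the belief stays forever at any point where all types choose the same effort.

The last clause is the convention of Heinsalu (2017).

A predictable set of histories is *null* if play almost surely spends zero time in it. Since all rates lie in $[d,\lambda+d]$, this does not depend on the strategy played. Moreover, a set is null exactly when, almost surely, no signal occurs in it. Statements about all histories are understood up to null sets.

Let $m_*$ be the largest constant such that $m_t\ge m_*$ at all histories. The *stake* of type $\theta$ is the fall in his value that a signal would cause, $a_{\theta,t}$.

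**Lemma 1.** *For any strategy profile,*
$$dV_\theta=r[V_\theta-\beta(m)+c_\theta(e_\theta)]\,dt-a_\theta\,[dN-\rho(e_\theta)\,dt].\tag{2}$$
*The profile is an equilibrium if and only if, at all histories, each $e_{\theta,t}$ maximises $\lambda a_{\theta,t}e-rc_\theta(e)$. In equilibrium, $V_1\ge\dots\ge V_n\ge\beta(m_*)$ at all histories.*

All proofs not given in the text are in the appendix. With linear costs, Lemma 1 says that type $\theta$ compares his stake with the threshold $r\gamma_\theta/\lambda$.

**Definition 2.** A *ranking* is a permutation $(\pi_1,\dots,\pi_n)$ of the types. It is *permanent* in an equilibrium if $e_{\pi_1}\ge\dots\ge e_{\pi_n}$ at all histories and each inequality is strict on a non-null set. It *splits at* $k\in\{1,\dots,n-1\}$ if $\{\pi_1,\dots,\pi_k\}=\{1,\dots,k\}$.

## 3. Permanent rankings

**Theorem 2.** *Fix $n\ge2$, the qualities, the prior and $\lambda$.*

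*(a) A ranking is permanent in some equilibrium, for some $\beta$, costs, $r$ and $d$ as in Section 2, if and only if it splits at some $k$.*

*(b) A ranking is permanent in some Markov equilibrium, for some such parameters, if and only if $\pi_n=n$.*

With three types, the permanent rankings are $(1,2,3)$, $(2,1,3)$ and $(1,3,2)$. The last is impossible in a Markov equilibrium. With four types, 11 of the 24 rankings can be permanent, and 6 can be permanent in a Markov equilibrium.

Necessity follows from Props. 3 and 4, and sufficiency from Props. 6 and 7.

### 3.1. Restrictions on all equilibria

Let
$$\kappa=\frac r\lambda\min_{\theta<n}\,[c_{\theta+1}'(0)-c_\theta'(1)]>0.$$
Suppose $\theta<\theta'$, $e_\theta<1$ and $e_{\theta'}>0$. Lemma 1 and convexity give $\lambda a_\theta\le rc_\theta'(1)$ and $\lambda a_{\theta'}\ge rc_{\theta'}'(0)$. Hence
$$a_{\theta'}\ge\kappa\qquad\text{and}\qquad a_{\theta'}-a_\theta\ge\kappa.\tag{3}$$
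At such a history, a signal raises the better type's advantage $V_\theta-V_{\theta'}$ by at least $\kappa$.

An effort profile has no such pair exactly when it has the form $(1,\dots,1,x,0,\dots,0)$, where either string may be empty. Call it a *cutoff profile* if, in addition, $e_1>e_n$.

**Proposition 3.** *In any equilibrium in which the types do not all use the same strategy, efforts form a cutoff profile on a non-null set of histories.*

The idea is to consider how the worst reputation $m_*$ is reached. Near $m_*$, the martingale $m_t$ can hardly move, so all types have values close to $\beta(m_*)$. By (3), a profile other than a cutoff or pooling profile can neither be played there nor lead there through a signal. The worst reputation must therefore be approached through cutoff profiles.

A cutoff profile has $e_k>e_{k+1}$ for some $k$. Each of the types $1,\dots,k$ then works strictly harder than each of the others. A permanent ranking must split at this $k$, which proves necessity in Theorem 2(a).

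**Proposition 4.** *If a ranking is permanent in a Markov equilibrium, then $\pi_n=n$.*

Suppose the last-ranked type is better than type $n$. His advantage over $n$ can only come from histories at which he exerts full effort. At those histories every type exerts full effort, so the belief is frozen, and Markov strategies cannot reward the effort.

### 3.2. Markov equilibria

Costs are linear in the rest of Section 3, except in Corollary 8. Both constructions rely on the following way to make several types indifferent at once.

Consider a phase that ends at the first signal or at time $T$. Let $m_t$ be the market's expectation along its signal-free path. Given constants $\alpha_T$ and $F_T$, define
$$\begin{aligned}
\alpha(t)&=\int_t^T r\exp(-r(u-t))\,\beta(m_u)\,du+\exp(-r(T-t))\,\alpha_T,\\
F(t)&=(1+d/\lambda)\,[1-\exp(-r(T-t))]+\exp(-r(T-t))\,F_T.
\end{aligned}\tag{4}$$

**Lemma 5.** *Suppose type $\theta$ has value $\alpha_T-\gamma_\theta F_T$ if the phase reaches $T$, and value $\alpha(t)-\gamma_\theta[F(t)+r/\lambda]$ after a signal at $t<T$. Then his value during the phase is $\alpha(t)-\gamma_\theta F(t)$, and every effort is optimal.*

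*Proof.* Let $V^+$ be the value after a signal. For any effort path $e$, the value before a signal is the unique solution of
$$V'=r(V-\beta+\gamma_\theta e)+\rho(e)(V-V^+)$$
with the given terminal value. If $V-V^+=r\gamma_\theta/\lambda$, the right side equals $r(V-\beta)+r\gamma_\theta(1+d/\lambda)$, whatever $e$ is. By (4), $V=\alpha-\gamma_\theta F$ solves this equation. ∎

The extra effort $r/\lambda$ after a signal is supplied by scrutiny. Fix $k$, and call the types $1,\dots,k$ *good* and the others *bad*. In a *scrutiny of length $s$*, good types exert effort 1 and bad types 0, until the first signal or until time $s$ has passed. Afterwards, all types exert zero effort forever.

Let $l$ be the log odds of the good group. Under scrutiny, $l$ rises at rate $\lambda$, and a signal lowers it by
$$J=\ln(1+\lambda/d).$$
Beliefs conditional on each group do not change. Let $b_\mu(z)$ be the flow benefit when $l$ is raised by $z$ from belief $\mu$, with these conditional beliefs fixed. A good type's value from scrutiny is $A(\mu,s)-\gamma_\theta R(s)$, where
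$$\begin{aligned}
A(\mu,s)&=\int_0^s\exp(-(r+d)u)\,[r\,b_\mu(\lambda u)+d\,b_\mu(\lambda u-J)]\,du+\exp(-(r+d)s)\,b_\mu(\lambda s),\\
R(s)&=\frac r{r+d}\,[1-\exp(-(r+d)s)].
\end{aligned}\tag{5}$$

Now take $k=n-1$. If $r+d<\lambda$, let $s_0$ solve $R(s_0)=r/\lambda$. Given positive numbers $h_1,\dots,h_{n-1}$, let $\nu(\mu,x)$ be the posterior after a signal that good type $\theta$ generates at rate $xh_\theta$ and type $n$ at rate $\lambda+d$.

**Proposition 6.** *Let $n\ge3$ and $r+d<\lambda$, and let $\beta$ be continuously differentiable with $\beta'>0$. Let $h_1,\dots,h_{n-1}$ be distinct. Suppose that*

*(a) $\lambda s_0<J$;*

*(b) some $x_0$ satisfies $A(\nu(\mu_0,x_0),s_0)=\beta(m_0)$ and $d<x_0h_\theta<\lambda+d$ for all $\theta<n$.*

*Rank the good types in increasing order of $h_\theta$, with type $n$ last. If $\gamma_{n-1}$ is small enough and $\gamma_n\ge\lambda[\beta(q_1)-\beta(q_n)]/r$, then this ranking is permanent in a Markov equilibrium. All its inequalities are strict in an initial phase.*

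*For any $r<\lambda$, all sufficiently small $d>0$ and any order of the good types, (a) and (b) hold for some $h$ with that order.*

Condition (b) says that a scandal followed by scrutiny leaves the expected discounted benefit of a good type unchanged. He can recover his reputation, and the only price is effort. Condition (a) ensures that a failed scrutiny can be distinguished from an ongoing one by the belief alone. For $n=2$, a scrutiny of length less than $J/\lambda$ is itself a Markov equilibrium with ranking $(1,2)$, under the same cost conditions.

The switch need not be small. Take three equally likely types with $q=(2,1,0)$, $\beta(m)=m$ and $h=(1,1/10)$. As $r,d\to0$, we have $\lambda s_0\to1$. Writing $\xi=\exp(1)x_0/\lambda$, the equation in (b) tends to
$$\frac{2.1\,\xi}{1.1\,\xi+1}=1,$$
so $\xi=1$. For small $r$ and $d$ and a short early career, the early efforts are close to $1-\exp(-1)\approx0.63$ and $1-\exp(-1)/10\approx0.96$, as in Table 1.

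There is no conflict with revealed preference. The good types all have the same expected discounted effort, $F(0)$. A lower-ranked one works weakly less at every history, but enters scrutiny more often.

### 3.3. Other equilibria

History-dependent strategies also allow a *probation*, in which all types exert full effort under the threat of scrutiny. Probation makes Lemma 5 applicable to the bad group as well.

**Proposition 7.** *Let $\beta(m)=m$, and fix the qualities, the prior, $\lambda$ and $k<n$. For every sufficiently small $r$, there is a nonempty open set of linear costs with the following property. For costs in this set and all sufficiently small $d>0$, every ranking that splits at $k$ is permanent in some equilibrium.*

The two groups are strictly ranked at different histories. The main difficulty is to make one group indifferent while keeping the other at its prescribed effort. This is done with two scrutinies of different lengths, scaled to be equally costly for the bad group. The longer one is then strictly more costly for the good group.

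The results also cover requirements weaker than a complete ranking. Call a pair $\theta<\theta'$ *permanently switched* if $e_\theta\le e_{\theta'}$ at all histories, with strict inequality on a non-null set.

**Corollary 8.** *The pairs in a given set can all be permanently switched in one equilibrium, for some parameters as in Section 2, if and only if there is $k\in\{1,\dots,n-1\}$ such that no pair in the set has $\theta\le k<\theta'$. In particular, $(1,n)$ is never permanently switched. The largest possible number of permanently switched pairs is $(n-1)(n-2)/2$, and a Markov equilibrium attains it.*

*Proof.* For a nonempty set, Prop. 3 supplies $k$. Conversely, apply Prop. 7 to the ranking $(k,\dots,1,n,\dots,k+1)$. The number of pairs is at most $\binom k2+\binom{n-k}2\le\binom{n-1}2$. By Theorem 2(b), the ranking $(n-1,\dots,1,n)$ attains this bound in a Markov equilibrium. ∎

## 4. Conclusion

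In this game, single crossing places one restriction on permanent rankings: some group of the best types must be ranked above the rest. Markov behaviour strengthens this to the requirement that the worst type comes last. With two types, either restriction leaves only the standard ranking, so the switch in Heinsalu (2017) cannot be made permanent when the minimal signal rate is positive.

Permanence here means that an ordering is never reversed. Ties cannot be removed: by Prop. 3, a permanently switched pair must tie at some histories where beliefs move. The constructions use short phases of strict ranking, and in Prop. 7 the effort differences within groups are small. Which rankings are attainable for an arbitrary given cost function remains open.

## Appendix

### Proof of Lemma 1

In the filtration of a counting process with intensity $\rho_t$, every right-continuous martingale is a constant plus the integral of a predictable process against $dN-\rho_t\,dt$ (Brémaud, 1981, Ch. III). Apply this, under $e_\theta$, to the conditional expectation of the total payoff. This gives (2). Since $V_\theta$ is bounded, $a_\theta$ is bounded outside a null set.

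By (2), the gain from changing to a strategy $\hat e$ at time $t$ is
$$\mathbb E^{\hat e}\Big[\int_t^\infty\exp(-r(s-t))\big\{[\lambda a_\theta\hat e-rc_\theta(\hat e)]-[\lambda a_\theta e_\theta-rc_\theta(e_\theta)]\big\}\,ds\ \Big|\ \mathcal F_t\Big].$$
The largest pointwise maximiser is predictable. So $e_\theta$ is optimal if and only if it is a pointwise maximiser outside a null set, and it is then optimal after every history. A better type can copy a worse one at lower cost, and zero effort secures $\beta(m_*)$. ∎

### Proof of Prop. 3

*Step 1: there is $\varepsilon>0$ such that $m_t<m_*+\varepsilon$ implies $V_{1,t}\le\beta(m_*)+\kappa/2$.*

Under the market's probability measure $Q$, the process $m_t-m_*$ is a nonnegative martingale. For $\delta>0$,
$$Q(m_{t+s}>m_*+\delta\mid\mathcal F_t)\le(m_t-m_*)/\delta.$$
The signal rate under $Q$ lies in $[d,\lambda+d]$. The likelihood ratio of type 1's measure to $Q$ over $(t,t+s]$ is therefore at most $\exp(\lambda s)(1+\lambda/d)^{N_{t+s}-N_t}$. The exponent is stochastically dominated by a Poisson variable with mean $(\lambda+d)s$. Thus the ratio has conditional second moment at most $K(s)^2$, for a finite continuous function $K$ that depends only on $\lambda$ and $d$.

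Drop the effort cost and apply the Cauchy–Schwarz inequality to get
$$V_{1,t}\le\beta(m_*+\delta)+[\beta(q_1)-\beta(q_n)]\int_0^\infty r\exp(-rs)\min\Big\{1,\ K(s)\sqrt{\frac{m_t-m_*}{\delta}}\Big\}\,ds.$$
Choose $\delta$ with $\beta(m_*+\delta)\le\beta(m_*)+\kappa/4$. By dominated convergence, the second term is at most $\kappa/4$ when $m_t-m_*$ is below some $\varepsilon>0$. Right-continuity extends the claim from rational times to all times.

*Step 2: contradiction.*

Let $U$ be the set of histories at which efforts are not all equal. It is non-null by assumption. Suppose that cutoff profiles occur only on a null set. Then at almost every history in $U$, some pair $\theta<\theta'$ satisfies (3).

The value of $\theta'$ after a signal is at least $\beta(m_*)$. Before the signal, therefore,
$$V_1\ge V_{\theta'}\ge\beta(m_*)+\kappa.$$
Before the signal we also have $V_\theta\ge V_{\theta'}$. After it, therefore,
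$$V_1\ge V_\theta\ge V_{\theta'}+\kappa\ge\beta(m_*)+\kappa.$$
By Step 1, $m_t\ge m_*+\varepsilon$ both almost everywhere on $U$ and immediately after every signal in $U$.

Outside $U$, the belief neither drifts nor jumps. Hence $\min\{m_t,m_*+\varepsilon\}$, which is Lipschitz between signals, is constant between signals and cannot fall at a signal. It follows that $m_*\ge\min\{m_0,m_*+\varepsilon\}$, so $m_0=m_*$.

The nonnegative martingale $m_t-m_*$ then starts at zero and stays there. This contradicts $m_t\ge m_*+\varepsilon$ on the non-null set $U$. ∎

### Proof of Prop. 4

Suppose $z=\pi_n<n$. If $e_z=1$, then all efforts equal 1 and the belief stays constant forever. Zero effort would then be strictly better. So $e_z<1$ at all histories.

Let $\Delta=V_z-V_n\ge0$, and let $\bar\Delta$ be the least constant that bounds it at all histories. Wherever $e_n>0$, (3) shows that a signal would raise $\Delta$ by at least $\kappa$, so $\Delta\le\bar\Delta-\kappa$ there. The set of such histories is non-null, because $e_n\ge e_z$ and the two strategies differ. In particular, $\bar\Delta-\kappa\ge0$.

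Fix $t$ and let $\tau=\inf\{s\ge t:\Delta_s\le\bar\Delta-\kappa\}$. Almost everywhere on $[t,\tau)$, we have $e_n=0$ and hence $e_z=0$. By (2), $\exp(-rs)\Delta_s$ stopped at $\tau$ is a bounded martingale under zero effort. Therefore
$$\Delta_t=\mathbb E^0\big[\exp(-r(\tau-t))\,\Delta_\tau\mathbf 1_{\{\tau<\infty\}}\mid\mathcal F_t\big]\le\bar\Delta-\kappa.$$
This holds for every $t$, contradicting the definition of $\bar\Delta$. ∎

### Proof of Prop. 6

*Strategies.* The early career lasts until the first signal or time $T$. During it, type $n$ exerts zero effort, and good type $\theta$ chooses the effort with $\rho(e_{\theta,t})=x(t)h_\theta$. A signal at $t<T$ starts a scrutiny of length $s(t)$. If there is no signal by $T$, all effort stops.

In (4), take $\alpha_T=\beta(m_T)$ and $F_T=0$. Define $s(t)$ by $R(s(t))=F(t)+r/\lambda$. As $T\to0$, $s(t)\to s_0$ uniformly. By Lemma 5, all good types are indifferent in the early career if
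$$A\big(\nu(\mu_t,x(t)),s(t)\big)=\alpha(t)\qquad\text{for all }t\in[0,T],\tag{6}$$
where $\mu_t$ is the signal-free belief.

*Solving (6).* Raising $x$ raises the odds of the good group in $\nu(\mu,x)$ without changing its composition. Since $\beta'>0$, the function $A(\nu(\mu,x),s)$ has a positive derivative in $x$.

By (b) and the implicit function theorem, the equation $A(\nu(\mu,x),s)=\alpha$ has a continuously differentiable solution $x=X(\mu,s,\alpha)$ near $(\mu_0,s_0,\beta(m_0))$. Restrict $X$ to a compact convex neighbourhood on which $\lambda s<J$ and on which its values lie in a compact interval $I$ with $h_\theta I\subset(d,\lambda+d)$ for all good $\theta$.

A continuous function $x:[0,T]\to I$ determines $\mu_t^x$ by (1) and $\alpha^x(t)$ by (4). These are within $O(T)$ of $\mu_0$ and $\beta(m_0)$. They are Lipschitz in $x$, in the supremum norm, with constants $O(T)$. For small $T$, the map
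$$x\ \mapsto\ \big(t\mapsto X(\mu_t^x,s(t),\alpha^x(t))\big)$$
is therefore a contraction on the continuous functions from $[0,T]$ to $I$. Its fixed point solves (6). The good types' early efforts lie in $(0,1)$ and are strictly ranked as required. None of these objects depends on the costs.

*Remaining incentives.* Consider scrutiny at belief $\mu$ with time $u$ left. In (5), $A(\mu,u)$ is a weighted average of benefits, each at least $b_\mu(-J)$. So a good type's stake is at least
$$\exp(-(r+d)u)\,[b_\mu(0)-b_\mu(-J)]-\gamma_\theta.$$
The first term has a positive lower bound, because the relevant beliefs and lengths lie in a compact set and the beliefs are interior. The stake thus exceeds $r\gamma_\theta/\lambda$ if $\gamma_{n-1}$ is small.

Type $n$ never works, so his stake is at most $\beta(q_1)-\beta(q_n)\le r\gamma_n/\lambda$. Once effort has stopped, all stakes are zero. By Lemma 1, the profile is an equilibrium.

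*Markov property.* Choose good types with $h_\theta<h_{\theta'}$, and let $y=\ln(\mu_\theta/\mu_{\theta'})$. In the early career, $y$ increases at rate $(h_{\theta'}-h_\theta)x(t)>0$. A signal lowers it by the constant $\ln(h_{\theta'}/h_\theta)$. After the early career it is constant.

Take $T$ so small that the total increase is less than this fall. Then $y$ reveals whether an early signal has occurred. If one has, $y$ reveals its time $t$. If not, $y$ reveals the elapsed part of the early career.

Let $l^+$ be the log odds of the good group just after a signal at $t$. During the ensuing scrutiny, $l\in[l^+,l^++\lambda s(t))$. After its completion, $l=l^++\lambda s(t)$. After a second signal, $l<l^+$, because $\lambda s(t)<J$. The belief therefore determines the efforts. Assign zero effort to all other beliefs.

*Conditions (a) and (b).* Fix $r<\lambda$ and let $d\to0$. Then $s_0$ has a finite positive limit and $J\to\infty$, which gives (a).

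First let all $h_\theta=1$. At $x=\lambda+d$ we have $\nu(\mu_0,x)=\mu_0$, and (5) gives $A(\mu_0,s_0)>\beta(m_0)$ for small $d$. At $x=d$, every belief entering (5) has log odds at most $l_0-J+\lambda s_0<l_0$, so $A<\beta(m_0)$. Hence the equation in (b) has a solution in $(d,\lambda+d)$. By the implicit function theorem, (b) continues to hold for all $h$ near $(1,\dots,1)$, and these include every order. ∎

### Proof of Prop. 7

Rescale time so that $\lambda=1$. Change the origin and unit of quality, rescaling costs accordingly, so that the prior mean qualities of the good and bad groups are 1 and 0. Call a belief *regular* if its conditional distributions within the groups are those of the prior. At a regular belief, $m=\sigma(l):=1/(1+\exp(-l))$.

Take $r\le10^{-4}$ with $r(3-l_0)\le0.1$. Take increasing costs with
$$\tfrac14<\gamma_\theta<\tfrac12\quad\text{for good }\theta,\qquad 0.3<r\gamma_\theta<0.4\quad\text{for bad }\theta.$$
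The threshold for effort is $r\gamma_\theta$. Below, $d$ is sufficiently small, and $o(1)$ refers to $d\to0$, uniformly in the other variables.

*Step 1: long scrutiny.*

For $L\in[5,6]$, an *$L$-scrutiny* from log odds $l$ is a scrutiny of length $J+L-l$. Start it from a regular belief with $l\in[3,5]\cup\{l_0\}$. At any moment, let $y=l-J$ be the log odds that a signal would produce. The remaining time is $u=L-y$. Since $J=\ln(1+1/d)$, we have $du=o(1)$.

By (5), a good type's expected benefit is at least
$$\int_0^\infty r\exp(-rt)\,\sigma(l+\min\{t,u\})\,dt-o(1).$$

- If $y\le-3$, the integral is at least $\exp(-0.1)\sigma(3)>0.86$. His stake is at least $0.86-\sigma(-3)-\tfrac12-o(1)>0.3$.
- If $y>-3$, the integral is $1-o(1)$ and $R(u)\le9r$. His stake is at least $1-\sigma(6)-4.5r-o(1)>0.002$.

A bad type generates a signal after an exponential time $\tau$ with mean at most 1. His expected benefit before the scrutiny ends is at most $r$. His flow benefit afterwards is $\sigma(y+\tau)$ if $\tau<u$, and at most 1 otherwise. In both cases it is at most $\sigma(y+\tau)+1-\sigma(5)$. Since $\sigma'\le\frac14$, his stake is at most
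$$r+\tfrac14+1-\sigma(5)<0.26.$$
All incentive constraints thus hold with slack greater than $0.001$.

*Step 2: values of long scrutiny.*

For any starting belief, write a bad type's value from an $L$-scrutiny as $m-D_L$, and let $R_L=R(J+L-l)$. Under the market's measure, the expected discounted benefit equals $m$, because $m_t$ is a martingale. A good type's expected benefit is therefore $m+\exp(-l)D_L$. Each type's value can be written as $m+g_L-\gamma_\theta f_L$, where
$$(g_L,f_L)=\begin{cases}(\exp(-l)D_L,\ R_L)&\text{for good types,}\\(-D_L,\ 0)&\text{for bad types.}\end{cases}$$
Let $\Lambda_{\theta,L}=\gamma_\theta f_L-g_L$ be the loss relative to pooling.

Now let the belief be regular, with $l\in[3,5]$. A bad type's value is at most $r+o(1)$, since $l-J\to-\infty$ and the length tends to infinity. Also $R_L=1-o(1)$. Using $\sigma(3)>0.952$ and $\exp(-3)<0.05$, we obtain
$$0.95<\Lambda_{\theta,L}=D_L<1\quad\text{for bad }\theta,\qquad 0.19<\Lambda_{\theta,L}<1\quad\text{for good }\theta.\tag{7}$$

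A bad type's value from a scrutiny of length $s$ is
$$\int_0^s\exp(-(r+1+d)t)\,[r\sigma(l+t)+(1+d)\sigma(l+t-J)]\,dt+\exp(-(r+1+d)s)\,\sigma(l+s).$$
Its derivative in $s$ is at least $-(1+d)\exp(-(r+1+d)s)$. Here $s=J+L-l\ge J$, so $(1+d)\exp(-s)\le d$. Together with (5) and (7), this gives
$$\frac{\partial\ln D_L}{\partial L}\le\frac d{0.95}\exp(-(r+d)s),\qquad\frac{\partial\ln R_L}{\partial L}\ge r\exp(-(r+d)s).$$
For $d<0.95r$, it follows that
$$R_6/D_6>R_5/D_5.\tag{8}$$

*Step 3: probation.*

An $L$-scrutiny *deferred with weight* $w\in(0,1)$ is preceded by a period of length $\ln(1/w)/r$, during which all efforts are zero and signals are ignored. Its value is $m-w\Lambda_{\theta,L}$. Stakes during the waiting period are zero.

In a *probation* $(s,w)$, all types exert effort 1 until the first signal or until time $s$ has passed. A signal starts a 6-scrutiny at once. Otherwise, a 6-scrutiny deferred with weight $w$ follows. The belief does not move during probation. With time $u$ left, the value is
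$$m-\gamma_\theta R(u)-\omega(u,w)\Lambda_{\theta,6},\qquad \omega(u,w)=\frac dr R(u)+\exp(-(r+d)u)\,w.\tag{9}$$
The stake is $(1-\omega)\Lambda_{\theta,6}-\gamma_\theta R(u)$.

If $s<1.1$ and $w<0.01$, then $\omega<0.02$ and $R(u)<1.1r$. At a regular belief with $l\in[3,5]$, (7) gives $0.98\Lambda_{\theta,6}>2.1r\gamma_\theta$ for every type. Full effort is therefore strictly optimal.

*Step 4: ranking one group.*

Fix a ranking that splits at $k$, and let $i_\theta$ be the position of type $\theta$. Start from a regular belief with $l\in[3,5]$. Choose one group $H$, and let $\varepsilon>0$ be small. A *ranking phase* lasts until the first signal or time $T=\varepsilon$, with these efforts:

- If $H$ is the good group, good types exert $\varepsilon(k+1-i_\theta)$ and bad types exert 0.
- If $H$ is the bad group, good types exert 1 and bad types exert $1-\varepsilon(i_\theta-k)$.

If there is no signal, a 5-scrutiny deferred with weight $w_0=\sqrt d$ follows. A signal at $t$, which produces a posterior $\nu_t$, starts a probation $(s(t),w(t))$.

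Use the functions $g_L,f_L$ of group $H$. In (4), take $\alpha_T=m+w_0g_5$ and $F_T=w_0f_5$, evaluated at the signal-free belief at $T$. By (9) and Lemma 5, every type in $H$ is indifferent if
$$m(\nu_t)+\omega\,g_6(\nu_t)=\alpha(t),\qquad R(s)+\omega\,f_6(\nu_t)=F(t)+r,\tag{10}$$
where $\omega=\omega(s,w)$. The first equation determines $\omega$, the second then determines $s$, and (9) determines $w$. The solution is continuous in $(l,t,\varepsilon)$ near $\varepsilon=0$.

At $\varepsilon=0$, all beliefs equal the starting belief, and $\omega=w_0D_5/D_6$. Put
$$\delta=\omega R_6-w_0R_5.$$
By (7) and (8), $0<\delta<2\sqrt d$. There are two cases.

- If $H$ is the bad group, (10) gives $R(s)=r$. A good type's stake is
$$\exp(-l)(w_0D_5-\omega D_6)+\gamma_\theta(r+\omega R_6-w_0R_5)=\gamma_\theta(r+\delta).$$
He strictly prefers effort 1, as prescribed.
- If $H$ is the good group, (10) gives $R(s)=r-\delta$. A bad type's stake is
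$$\omega D_6-w_0D_5+\gamma_\theta R(s)=\gamma_\theta(r-\delta).$$
He strictly prefers effort 0, as prescribed.

In both cases $s=-\ln(1-r)/r+o(1)$, so $0<s<1.1$. Also, $\omega$ lies between $0.95\sqrt d$ and $\sqrt d/0.95$, while $dR(s)/r\le d$. Hence $0<w<0.01$, and Step 3 applies.

Now fix $d$. As $\varepsilon\to0$, the beliefs in the ranking phase and the posteriors $\nu_t$ converge uniformly to the starting belief. Values and stakes in scrutiny and probation are continuous in the belief, the remaining time and the weight. All the inequalities above are strict on compact sets. They therefore persist for one $\varepsilon>0$, uniformly in $l\in[3,5]$.

Thus the ranking phase and its continuations form an equilibrium from each such belief. It obeys the ranking, and initially ranks $H$ strictly. At $\varepsilon=0$ its values differ from $m$ by $w_0\Lambda_{\theta,5}<\sqrt d$. For small $\varepsilon$ they differ by less than $2\sqrt d$.

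*Step 5: the equilibrium.*

Begin with a 5-scrutiny from the prior, and change its continuation as follows.

- If a signal leaves $l\in[3,4)$, play the equilibrium of Step 4 for the good group.
- If a signal leaves $l\in[4,5)$, play the equilibrium of Step 4 for the bad group.
- In all other cases, stop all effort.

The strategies are measurable, because the solution of (10) is continuous. The new continuations change values by at most $2\sqrt d$, and so change stakes in the initial scrutiny by at most $4\sqrt d<0.001$. By Step 1 and Lemma 1, the profile is an equilibrium.

Every regime obeys the ranking. The initial scrutiny strictly separates the two groups. Since $l_0-J<3$, both ranking phases occur with positive probability, so every inequality within a group is also strict on a non-null set. ∎

## References

Biais, B., T. Mariotti, J.-C. Rochet and S. Villeneuve (2010): "Large risks, limited liability, and dynamic moral hazard," *Econometrica*, 78, 73–118.

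Brémaud, P. (1981): *Point Processes and Queues: Martingale Dynamics*, Springer.

Chen, C.-H., J. Ishida and W. Suen (2022): "Signaling under double-crossing preferences," *Econometrica*, 90, 1225–1260.

Cripps, M., G. Mailath and L. Samuelson (2004): "Imperfect monitoring and impermanent reputations," *Econometrica*, 72, 407–432.

Dilmé, F. (2019): "Dynamic quality signaling with hidden actions," *Games and Economic Behavior*, 113, 116–136.

Feltovich, N., R. Harbaugh and T. To (2002): "Too cool for school? Signalling and countersignalling," *RAND Journal of Economics*, 33, 630–649.

Heinsalu, S. (2017): "Good signals gone bad: Dynamic signalling with switched effort levels," *Journal of Mathematical Economics*, 73, 132–141. arXiv:1707.04699.

Heinsalu, S. (2018): "Dynamic noisy signaling," *American Economic Journal: Microeconomics*, 10(2), 225–249.

Kaya, A. (2009): "Repeated signaling games," *Games and Economic Behavior*, 66, 841–854.

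Laffont, J.-J. and J. Tirole (1988): "The dynamics of incentive contracts," *Econometrica*, 56, 1153–1175.

Liu, S. and H. Pei (2020): "Monotone equilibria in signaling games," *European Economic Review*, 124, 103408.

Mäkimattila, M. and R. Shirakawa (2026): "Coasian delegation," arXiv:2612.37876.

Sannikov, Y. (2008): "A continuous-time version of the principal–agent problem," *Review of Economic Studies*, 75, 957–984.

Spence, M. (1973): "Job market signaling," *Quarterly Journal of Economics*, 87, 355–374.

Starkov, E. (2022): "Only time will tell: Credible dynamic signaling," arXiv:2007.09568.
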